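# Order Statistics after Optimization: the Distribution of the Coverage of Empirical Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coverage of an observed cost is the probability that a new observation incurs a smaller cost. For a decision fixed in advance and continuous costs, the coverages are independent uniform variables. We determine what remains of this law when the decision is optimized on the same observations. For independent observations and any global minimizer of a criterion that increases with the empirical costs, the coverages are simultaneously bounded above by independent uniform variables. The result includes least squares and penalized empirical risk minimization, and it needs no condition on dimension, convexity, stability or the distribution. For identically distributed data it is complete: every law of the ordered coverages that it allows occurs in some nonparametric penalized least squares problem. Although one-sided, the bound turns guarantees on the mean coverage into two-sided statements. We thereby bound the variance of the coverage of the least squares statistics of Carè, Garatti and Campi (2017) through the expected number of costs in their margin. Under density, moment and leverage conditions, we also find the limit law of this coverage.

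**Keywords:** coverage, distribution-free inference, empirical risk minimization, least squares, order statistics, polynomial method

## 1. Introduction

Let $D^N=(Z_1,\dots,Z_N)$ be independent observations in a space $\mathcal Z$, with $Z_j$ distributed according to $F_j$. Let $Q(\beta,z)\in\mathbb R$ be the cost that a decision $\beta\in\mathcal B$ incurs on the observation $z$. Many methods of estimation and design select a decision by minimizing

$$J\big(\beta;\,Q(\beta,Z_1),\dots,Q(\beta,Z_N)\big),\tag{1}$$

where $J$ grows with each of the $N$ costs. We write $\hat\beta_N$ for the minimizer and call $\mathbf q_j:=Q(\hat\beta_N,Z_j)$ the *empirical costs*.

EXAMPLE 1 (LEAST SQUARES AND ITS RELATIVES). *Take $z=(X,Y)$, with $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^n$, and $Q(\beta,z)=\|Y-X\beta\|^2$. If $J$ is the sum of the costs, (1) is least squares. Adding a penalty gives ridge regression, the lasso or penalized subset selection. Replacing the sum by a maximum, a quantile or a trimmed mean gives min-max and robust fits. Other costs give maximum likelihood, principal components, $k$-means and the usual classifiers.* ⋆

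Empirical costs are expected to flatter the solution. For a minimized average this is elementary, since one can compare $\hat\beta_N$ with the best decision for the population (Mak et al., 1999). That comparison says nothing about quantiles or exceedance probabilities, because a fit can lower the sum of the costs while raising most of them. This paper is about the whole distribution of the costs.

### 1.1. *Goal of this paper: the distribution of the coverage*

DEFINITION 1 (**coverage**). *The coverage of the $j$th empirical cost is*

$$V_j:=F_j\{z:\ Q(\hat\beta_N,z)<\mathbf q_j\}.\tag{2}$$

*If the observations are independent and identically distributed (i.i.d.) with law $F$, let $\mathbf q:=Q(\hat\beta_N,Z)$ for a new independent $Z\sim F$. The coverage of a statistic $\mathbf c$ is then $C(\mathbf c):=\mathbb P\{\mathbf q\le\mathbf c\mid D^N\}$, and its mean coverage is $\mathbb P\{\mathbf q\le \mathbf c\}$.* ⋆

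For i.i.d. data, the $i$th smallest coverage is $V_{(i)}=\mathbb P\{\mathbf q<\mathbf q_{(i)}\mid D^N\}$. It equals $C(\mathbf q_{(i)})$ when the cost has no atoms. The strict inequality in (2) lets us dispense with continuity assumptions.

If the decision does not depend on the data and the costs have no atoms, the $V_j$ are independent and uniform. Then $V_{(i)}$ has the Beta$(i,N+1-i)$ law, whose mean is $\tau_i:=i/(N+1)$. This is the information that a validation set provides. After optimization, the $V_j$ are dependent and biased.

Carè, Garatti and Campi (2017) studied the *mean* coverage in least squares. They proved that it is at most $\tau_i$ for $\mathbf q_{(i)}$ when the costs have no atoms. They also enlarged the costs to statistics $\bar{\mathbf q}_{(i)}$ whose mean coverage is at least $\tau_i$ for every $F$. They left the distribution of the coverage open, and they named the lack of a variance bound as the obstacle to selecting a model order with these statistics. The distinction matters, since a method with correct mean coverage can have very low coverage on a fixed fraction of data sets (Bian and Barber, 2023).

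### 1.2. *Main results of this paper*

For global minimizers of monotone criteria, the law of order statistics survives as an exact inequality: there are *independent* uniform variables $U_1,\dots,U_N$ with $V_j\le U_j$ for every $j$ (Theorem 1). The observations need only be independent, and nothing is assumed about the size of $\mathcal B$. For i.i.d. data, one side of every confidence band for a distribution function therefore remains valid, with the same constants, on the training sample.

Theorem 2 is the converse for i.i.d. data. Together, the two theorems characterize the laws that the ordered coverages can have in problems of the form (1).

Since the inequality is exact, it also gives information in the opposite direction. The mean deficit of $V_{(i)}$ *equals* its Wasserstein distance from the Beta law. An enlarged cost with the right mean coverage is close to that law whenever its margin holds little probability (Theorem 3). For least squares this yields a variance bound, a limit law under regularity conditions (Theorem 4), and a guarantee for order selection (Corollary 2). These lower-tail bounds are polynomial and depend on the margin. We do not obtain an exponential lower-tail bound that is uniform over all distributions.

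### 1.3. *Other related literature*

Existing results on the distribution of in-sample coverage rest on a measure of complexity, on stability or on compression. Uniform convergence gives errors of order $\sqrt{d/N}$ in scalar linear regression (Vapnik and Chervonenkis, 1971). Conditional coverage for stable algorithms is studied by Steinberger and Leeb (2023) and Liang and Barber (2025). Residual processes in large linear models are studied by Mammen (1996).

The closest exact results come from scenario optimization. Carè et al. (2015) found the joint law of the risks of the empirical costs in non-degenerate convex min-max problems, and Campi and Garatti (2023) gave two-sided bounds for compression schemes. Calafiore (2026, 2027) obtained sharp order-statistic bounds on the risk of decision rules of LP-type, and identified acyclicity as the property responsible for them. All these results are informative when a small subsample determines the decision. In least squares every observation typically affects the solution. We know of no earlier bound on the joint law of the coverages that applies to such problems without conditions on complexity or stability.

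Our proof uses two earlier ideas. Ranking data sets by their optimal value comes from the proof of Theorem 3 in Carè et al. (2017). The counting step uses the linear algebra method for weak saturation (Alon, 1985; Kalai, 1985). For a single rank and a single level, its finite counterpart is the theorem of Balogh et al. (2012) on bootstrap percolation in grids.

### 1.4. *Structure of the paper*

Section 2 states and discusses the results, and Section 3 gives two applications. The proofs are in the appendices.

### 1.5. *Notation*

- $a_{(1)}\le\dots\le a_{(N)}$ are the numbers $a_1,\dots,a_N$ in increasing order, and $a_+=\max\{a,0\}$.
- $U_1,\dots,U_N$ are independent and uniform on $[0,1]$, and $U_{(N+1)}:=1$.
- $\hat C(t):=N^{-1}\#\{j:\mathbf q_j\le t\}$ is the empirical distribution function of the costs.
- $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices.

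The maps $Q$ and $\hat\beta_N$ are assumed measurable.

## 2. An Order-Statistic Law for Optimized Decisions

ASSUMPTION 1 (**monotone criterion**). *The real-valued function $J$ is specified independently of the data, $\hat\beta_N$ almost surely minimizes (1) over $\mathcal B$, and one of the following conditions holds:*

*(i) $J$ is strictly increasing in each cost;*

*(ii) $J$ is non-decreasing in each cost, and $\hat\beta_N$ is almost surely the first minimizer in a fixed total order on $\mathcal B$.* ⋆

Under (i), ties can be broken in any way. The tie-break requirement in (ii) is automatic if the minimizer is almost surely unique.

THEOREM 1 (**order statistics after optimization**). *Let the observations be independent and let Assumption 1 hold. On a possibly enlarged probability space, there are independent uniform variables $U_1,\dots,U_N$ such that, almost surely,*

$$V_j\le U_j,\qquad j=1,\dots,N.\tag{3}$$
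⋆

COROLLARY 1 (**Beta law and confidence band**). *Let the observations be i.i.d. and let Assumption 1 hold. For every $i$ and every $x\in[0,1]$,*

$$\mathbb P\{V_{(i)}>x\}\le\sum_{k=0}^{i-1}\binom Nk x^k(1-x)^{N-k}.\tag{4}$$

*Moreover, for $0<\delta\le1/2$, with probability at least $1-\delta$,*

$$C(t)\le\hat C(t)+\sqrt{\frac{\ln(1/\delta)}{2N}}\qquad\text{for all }t\in\mathbb R.\tag{5}$$
⋆

Both results are proved in Appendix B. We now discuss their meaning and consequences.

**a. [intuitive explanation]**
Replace some observations by others on which $\hat\beta_N$ has a lower cost. Under condition (i), $\hat\beta_N$ scores better on the new data set, so the optimal value falls. The data sets obtained in this way form a box whose sides have probabilities $V_1,\dots,V_N$, and $D^N$ has the highest optimal value in that box. The proof shows that few data sets can be at the top of a large box.

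Replacing one observation at a time gives the mean of the coverage. Independence comes from using the whole box. The $U_j$ are independent of one another, but in general not of $\hat\beta_N$, and the result is false conditionally on the selected decision (Appendix A).

**b. [scope of the result]**
The laws $F_j$ may differ, so regression with a deterministic design is covered. The criterion may also depend on random variables that are independent of the data. This includes a draw from the Gibbs posterior for non-negative costs: such a draw minimizes $\sum_jQ(\beta_k,Z_j)+\ln T_k$ over $k$, where the $\beta_k$ are sampled from the prior and the $T_k$ are Poisson arrival times (Maddison et al., 2014).

Suppose that $J$ is the sum of the costs plus a penalty, and that $\hat\beta_N$ only comes within a fixed $\eta$ of the infimum. Then (3) holds with $\mathbf q_j-\eta$ in place of $\mathbf q_j$ in (2). Arbitrary local minimizers are not covered.

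**c. [completeness]**
For i.i.d. data, Theorem 1 gives $V_{(i)}\le U_{(i)}$ for all $i$. No other restriction on the law of the ordered coverages holds in general.

THEOREM 2 (**converse**). *Let $0\le W_1\le\dots\le W_N$ be random variables that can be defined jointly with uniform order statistics so that $W_i\le U_{(i)}$ almost surely for all $i$. There is a regression problem with i.i.d. observations, squared cost and $J$ equal to the sum of the costs plus a penalty, in which a permutation-invariant minimizer has*

$$(V_{(1)},\dots,V_{(N)})\ \text{ distributed as }\ (W_1,\dots,W_N).$$

*If all the inequalities $W_i\le U_{(i)}$ are almost surely strict, the minimizer is almost surely unique.* ⋆

The proof is in Appendix C. It uses a nonparametric class of predictors. Taking $W_i=0$ shows that Assumption 1 alone cannot bound the coverage from below.

**d. [from the mean coverage to the coverage]**
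One further piece of information, a mean, is enough to control both tails.

THEOREM 3 (**mean coverage controls the distribution**). *Let the observations be i.i.d., let Assumption 1 hold, and let the $U_j$ be as in Theorem 1.*

*(a) For every $i$,*

$$\mathbb E\,|V_{(i)}-U_{(i)}|=\tau_i-\mathbb P\{\mathbf q<\mathbf q_{(i)}\}.\tag{6}$$

*(b) Let $\mathbf c\ge\mathbf q_{(i)}$ be a statistic, possibly infinite, with mean coverage at least $\tau_i$. Let $\mathbf m:=\#\{j:\mathbf q_j\le\mathbf c\}-i$ and*

$$\rho:=\min\left\{\mathbb P\{\mathbf q_{(i)}\le\mathbf q\le\mathbf c\},\ \frac{2\,\mathbb E[\mathbf m]+4}{N+1}\right\}.\tag{7}$$

*Then*

$$\mathbb E\,|C(\mathbf c)-U_{(i)}|\le2\rho,\qquad \operatorname{Var}C(\mathbf c)\le\frac{2\tau_i(1-\tau_i)}{N+2}+4\rho,\tag{8}$$

*and, for all $x$ and all $\eta>0$,*

$$\mathbb P\{C(\mathbf c)<x-\eta\}\le\mathbb P\{U_{(i)}<x\}+\rho/\eta.\tag{9}$$

*(c) The number $\omega:=N^{-1}\sum_j\mathbb P\{\mathbf q_j\le\mathbf q\}-\tfrac12$ is non-negative, and*

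$$\mathbb E\sup_t|C(t)-\hat C(t)|\le\sqrt{2\omega}+\sqrt{\frac{\pi}{2N}}.\tag{10}$$
⋆

The proof is in Appendix D. No coupling can make the left-hand side of (6) smaller than the difference of the means. Hence (6) is the Wasserstein distance between the law of $V_{(i)}$ and the Beta law. For an optimizer, the coverage of an empirical cost can depart from the Beta law only to the extent that its mean does. Appendix A shows that this fails for general algorithms.

In part (b), $\mathbf m$ is observable: it counts the further empirical costs that the margin takes in. Part (c) says that the whole distribution of the costs generalizes as soon as a training cost beats a new cost about half of the time. A related implication for the average cost appears in Shalev-Shwartz et al. (2010).

**e. [the least squares statistics]**
Consider least squares with i.i.d. observations, as in Example 1. Put

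$$e_j:=Y_j-X_j\hat\beta_N,\qquad P_j:=X_j\Big(\sum_{\ell\ne j}X_\ell^TX_\ell\Big)^{-1}X_j^T,\qquad \gamma_j:=\|P_j\|,$$

with $\gamma_j:=\infty$ if the inverse does not exist. In this notation, the modified costs of Carè et al. (2017) are

$$\bar{\mathbf q}_j:=\begin{cases}\mathbf q_j+6\,e_j^TP_je_j,&\gamma_j<1/6,\\ +\infty,&\text{otherwise.}\end{cases}$$

Their Theorem 1 states that $\mathbb P\{\mathbf q\le\bar{\mathbf q}_{(i)}\}\ge\tau_i$ for every $F$ and every $i$. Therefore (8) and (9) hold with $\mathbf c=\bar{\mathbf q}_{(i)}$ for every $F$. In particular,

$$\operatorname{Var}C(\bar{\mathbf q}_{(i)})\le\frac{8\,\mathbb E[\mathbf m]+17}{N+1}.$$

The next theorem evaluates $\rho$ under regularity conditions that do not require the linear model to be correct. Let $\gamma:=\max_j\gamma_j$ and $g^2:=\mathbb E[\min\{\gamma,1/6\}^2]$.

THEOREM 4 (**limit law of the coverage**). *Suppose that $\sigma^2:=\inf_\beta\mathbb E\|Y-X\beta\|^2<\infty$ and that, for every $\beta$, the variable $\|Y-X\beta\|$ has a density bounded by $f$. Then*

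$$\rho\le\mathbb P\{\mathbf q_{(i)}\le\mathbf q\le\bar{\mathbf q}_{(i)}\}\le\frac{3f\sigma g}{\sqrt{1-\tau_i}}+36g^2.\tag{11}$$

*Suppose also that $\Sigma:=\mathbb E[X^TX]$ is finite and invertible, and that $\|X\Sigma^{-1}X^T\|\le\kappa$ almost surely. Then*

$$g\le\frac{4\kappa}{N}+\sqrt d\,e^{-N/(16\kappa)}.\tag{12}$$

*Along any sequence of such problems with $i/N\to\tau\in(0,1)$, $f\sigma$ bounded, $\kappa=o(\sqrt N)$ and $\ln d=O(\sqrt N)$, both $\sqrt N\,(C(\bar{\mathbf q}_{(i)})-\tau_i)$ and $\sqrt N\,(C(\mathbf q_{(i)})-\tau_i)$ converge in distribution to the normal law with mean $0$ and variance $\tau(1-\tau)$.* ⋆

The proof is in Appendix E. In scalar regression, the density condition holds if $Y$ given $X$ has a density bounded by $f/2$. If the whitened regressors have bounded entries, $\kappa$ is of order $d$. With $f\sigma$ bounded and $d=o(\sqrt N)$, the coverage then fluctuates as it would on a validation set of size $N$. Uniform convergence would only place it within order $\sqrt{d/N}$ of $\tau_i$.

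**f. [order selection]**
Fit $S$ least squares structures to the same i.i.d. data, and mark their quantities with a superscript $s$. Carè et al. (2017) suggested choosing the structure $\hat s$ with the smallest $\bar{\mathbf q}^s_{(i)}$.

COROLLARY 2 (**selection**). *Let $\epsilon,\eta>0$, let $\rho^s$ be (7) for $\mathbf c=\bar{\mathbf q}^s_{(i)}$, and let $t^s:=\inf\{t:C^s(t)>i/N+\epsilon\}$. With probability at least $1-2Se^{-2N\epsilon^2}-\eta^{-1}\sum_s\rho^s$,*

$$C^{\hat s}\big(\bar{\mathbf q}^{\hat s}_{(i)}\big)\ge\frac iN-\epsilon-\eta\qquad\text{and}\qquad\bar{\mathbf q}^{\hat s}_{(i)}\le\min_{s:\ \gamma^s<1/6}(1+6\gamma^s)\,t^s,$$

*where an infimum over the empty set is $+\infty$.* ⋆

The proof is in Appendix E. The selected threshold keeps its coverage, and it is nearly as small as the best true quantile at a slightly higher level. The statement is informative when $\sum_s\rho^s$ is small.

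We close the section with a case in which the Beta bound is attained by a decision that depends on the data.

EXAMPLE 2 (**the mean of two points**). *Let $N=2$, $Q(\beta,Y)=(Y-\beta)^2$, and let $Y$ have a continuous distribution function $F$. The solution is the midpoint of $Y_1$ and $Y_2$. A new cost is below $\mathbf q_1=\mathbf q_2$ exactly when $Y$ falls between the two points. Thus $V_1=V_2=|F(Y_1)-F(Y_2)|$, which has the Beta$(1,2)$ law. Relation (4) is an equality for $i=1$, whatever $F$ is.* ⋆

## 3. Examples

### 3.1. *Classifiers trained with a surrogate loss*

Let the observations be i.i.d., with labels $Y\in\{-1,1\}$, and let the cost be the negative margin $Q(\beta,(X,Y))=-Yh_\beta(X)$. Penalized logistic or exponential loss satisfies Assumption 1(i) over any class of functions $h_\beta$, neural networks included, provided that a global minimizer is used. The support vector machine without offset has a unique solution and satisfies Assumption 1(ii).

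Let $R=\mathbb P\{\mathbf q\ge0\mid D^N\}$ be the misclassification probability and $\hat R$ the training error. Letting $t\uparrow0$ in (5) gives

$$R\ge\hat R-\sqrt{\ln(1/\delta)/(2N)}$$

with probability at least $1-\delta$. The misclassification rate is not the quantity being minimized, and yet the training error is a valid lower bound with the accuracy of a test set. Conditionally on the labels the observations are still independent. Hence the same bound holds for the error rate within each class, with $N$ replaced by the size of that class.

### 3.2. *Outlier tests with a score fitted on the batch under test*

Suppose that the observations are independent, that those with $j\in H_0$ follow a known reference law $F_0$, and that the others are arbitrary. Fit a model to the whole batch by a method that satisfies Assumption 1, such as principal components, and set

$$p_j:=F_0\{z:\ Q(\hat\beta_N,z)\ge\mathbf q_j\}.$$

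For $j\in H_0$ we have $p_j=1-V_j\ge1-U_j$. The null $p$-values thus dominate independent uniform variables, although each has been computed from all the data.

Consider any test of an intersection of null hypotheses that is valid for independent uniform $p$-values, and that continues to reject when they decrease. Such a test keeps its level here. This covers the tests of Fisher and Simes and the closed testing procedures built from them, with no sample splitting.

## A. Two simple examples on the scope of Theorem 1

*Conditioning on the decision.* Let $N=1$, and let $Z\in\{0,1\}$ equal $1$ with probability $p\in(0,1)$. There are two decisions, with costs

$$Q(a,0)=1,\quad Q(a,1)=2,\quad Q(b,0)=0,\quad Q(b,1)=3.$$

If $Z_1=0$, then $b$ is selected and $V_1=0$. If $Z_1=1$, then $a$ is selected and $V_1=1-p$. Conditionally on the choice of $a$, the coverage is a positive constant and is not dominated by a uniform variable. Unconditionally, $\mathbb P\{V_1>x\}=p\le1-x$ for $0\le x<1-p$, in agreement with (4).

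*A decision that is not optimized.* Let $Z$ be uniform on $(0,1)$. An algorithm tosses a fair coin and returns a decision whose cost is $z$, except at the observed points. There the cost is $0$ after heads and $1$ after tails. For $N$ odd and $i=(N+1)/2$, the mean of $V_{(i)}$ is exactly $\tau_i$. However, $V_{(i)}$ equals $0$ or $1$ with equal probability, so both (4) and (6) fail.

## B. Proof of Theorem 1

We prove a statement about finite grids, extend it to product measures, and then apply it to (1).

LEMMA 1. *Let $\Lambda=\{1,\dots,M\}^N$. For $m\in\Lambda$ and $j=1,\dots,N$, let $A_j(m)\subseteq\{1,\dots,M\}\setminus\{m_j\}$ and $S_j(m):=A_j(m)\cup\{m_j\}$. Suppose that $\Lambda$ can be listed so that, for each $m$, all the other points of $S_1(m)\times\dots\times S_N(m)$ come before $m$. Then there is a bijection $\pi:\Lambda\to\{0,\dots,M-1\}^N$ such that*

$$\pi_j(m)\ge|A_j(m)|\qquad\text{for all }m\text{ and }j.$$
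⋆

PROOF. For a non-empty $S\subseteq\{1,\dots,M\}$, put $c_S(x):=\prod_{y\in S\setminus\{x\}}(x-y)^{-1}$ for $x\in S$, and $c_S(x):=0$ otherwise. The sum $\sum_xc_S(x)x^k$ is the coefficient of degree $|S|-1$ in the Lagrange polynomial that interpolates $x^k$ on $S$. Hence

$$\sum_xc_S(x)\,x^k=0\qquad\text{for }0\le k<|S|-1.\tag{13}$$

Define two square matrices of order $M^N$ by

$$L(m,m'):=\prod_{j=1}^Nc_{S_j(m)}(m'_j),\qquad H(m',k):=\prod_{j=1}^N(m'_j)^{k_j},$$

where $m,m'\in\Lambda$ and $k\in\{0,\dots,M-1\}^N$.

Row $m$ of $L$ is supported on $\prod_jS_j(m)$, and $L(m,m)\ne0$. In the given listing, $L$ is therefore triangular with a non-zero diagonal. The matrix $H$ is a Kronecker power of a Vandermonde matrix with distinct nodes. Thus $LH$ is non-singular, and some term in the expansion of its determinant is non-zero. That is, there is a bijection $\pi$ with $(LH)(m,\pi(m))\ne0$ for all $m$. Finally,

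$$(LH)(m,k)=\prod_{j=1}^N\ \sum_xc_{S_j(m)}(x)\,x^{k_j},$$

and by (13) this vanishes if $k_j<|A_j(m)|$ for some $j$. □

PROPOSITION 1 (**replacement principle**). *Let $\Omega\subseteq\mathcal Z^N$ have probability one under $F_1\times\dots\times F_N$, and let $\Phi$ map $\Omega$ into a totally ordered set. For $z\in\Omega$, let $B_j(z)\subseteq\mathcal Z\setminus\{z_j\}$ be such that $\{(z,y):y\in B_j(z)\}$ is measurable. Suppose that*

$$\Phi(w)<\Phi(z)\quad\text{whenever }w,z\in\Omega,\ w\ne z,\text{ and }w_j\in B_j(z)\cup\{z_j\}\text{ for all }j.\tag{14}$$

*Then, on a possibly enlarged probability space, there are independent uniform variables with $F_j(B_j(D^N))\le U_j$ almost surely for all $j$.* ⋆

PROOF. Write $b_j(z):=F_j(B_j(z))$ and $b=(b_1,\dots,b_N)$.

*Step 1: a random grid.* Fix $M$, and draw independent variables $Z_{j,\ell}\sim F_j$ for $j\le N$ and $\ell\le M$. For $m\in\Lambda$, put $z(m):=(Z_{1,m_1},\dots,Z_{N,m_N})$. Each $z(m)$ has the law of $D^N$, so almost surely all of them belong to $\Omega$. Let

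$$A_j(m):=\{\ell:\ Z_{j,\ell}\in B_j(z(m))\}.$$

Then $m_j\notin A_j(m)$. Take $m'\ne m$ in $\prod_jS_j(m)$. For some $j$ we have $m'_j\in A_j(m)$, so that $z(m')\ne z(m)$. By (14), $\Phi(z(m'))<\Phi(z(m))$.

Listing $\Lambda$ by non-decreasing $\Phi(z(m))$ shows that Lemma 1 applies. The array of sets $A_j(m)$ takes finitely many values. We fix one bijection $\pi$ for each value to which the lemma applies, which makes $\pi$ measurable.

*Step 2: a finite coupling.* Let $\mu$ be uniform on $\Lambda$ and independent of the grid, and put

$$v_j^M:=|A_j(\mu)|/M,\qquad u_j^M:=\pi_j(\mu)/M.$$

Then $v^M\le u^M$ coordinatewise. Since $\pi$ is a bijection, $u^M$ is uniform on $\{0,1/M,\dots,(M-1)/M\}^N$.

Conditionally on $\mu$ and $z(\mu)$, the $M-1$ variables $Z_{j,\ell}$ with $\ell\ne\mu_j$ are i.i.d. with law $F_j$. Hence $|A_j(\mu)|$ is binomial with parameters $M-1$ and $b_j(z(\mu))$, and

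$$\mathbb E\big[(v_j^M-b_j(z(\mu)))^2\big]\le\frac1{4M}+\frac1{M^2}.$$

As $M\to\infty$, therefore, $v^M$ converges in distribution to $b(D^N)$, and $u^M$ converges to the uniform law on $[0,1]^N$.

*Step 3: the limit.* By compactness of $[0,1]^{2N}$, the laws of $(v^M,u^M)$ converge weakly along a subsequence. The limit has the two marginals just found, and it gives mass one to the closed set $\{v\le u\}$. Given the data, draw $U$ from the conditional law of $u$ given $v=b(D^N)$ under this limit. Then $U$ is uniform on $[0,1]^N$ and $b(D^N)\le U$ almost surely. □

*Proof of Theorem 1.* Write $\hat\beta(z)$ for the decision on the data set $z$, and $J_z(\beta)$ for the criterion (1) on $z$. Let $\Omega$ be a set of probability one on which the requirements of Assumption 1 hold, and let $J^*(z):=J_z(\hat\beta(z))$. Take

$$B_j(z):=\{y:\ Q(\hat\beta(z),y)<Q(\hat\beta(z),z_j)\},$$

so that $z_j\notin B_j(z)$ and $F_j(B_j(D^N))=V_j$. It remains to verify (14). For $w$ as in (14), no cost of $\hat\beta(z)$ is larger on $w$ than on $z$, and at least one is strictly smaller.

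Under (i), take $\Phi=J^*$. Then

$$J^*(w)\le J_w(\hat\beta(z))<J_z(\hat\beta(z))=J^*(z).$$

Under (ii), take

$$\Phi(z):=\Big(J^*(z),\ \hat\beta(z),\ \sum_jQ(\hat\beta(z),z_j)\Big),$$

ordered lexicographically, with the fixed order of $\mathcal B$ in the second entry. We have $J^*(w)\le J_w(\hat\beta(z))\le J^*(z)$, and we are done if $J^*(w)<J^*(z)$. Otherwise $\hat\beta(z)$ is also a minimizer on $w$, so $\hat\beta(w)$ either precedes it or equals it. If it precedes, the second entry decreases. If they are equal, the third entry decreases. This proves (14), and Proposition 1 gives (3). □

*The extensions in point b.* If the problem depends on an auxiliary variable independent of the data, draw that variable once and use it throughout the grid. The proof is otherwise unchanged. For an $\eta$-minimizer, lower the threshold in $B_j(z)$ by $\eta$ and let $\Phi=J^*$ be the infimum of the criterion. Then $J^*(w)\le J_w(\hat\beta(z))<J_z(\hat\beta(z))-\eta\le J^*(z)$.

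*Proof of Corollary 1.* Sorting preserves coordinatewise inequalities, so $V_{(i)}\le U_{(i)}$. This gives (4). If exactly $k<N$ empirical costs are at most $t$, then $t<\mathbf q_{(k+1)}$, and so $C(t)\le V_{(k+1)}$. The case $k=N$ is trivial. Thus, almost surely,

$$C(t)\le U_{(N\hat C(t)+1)}\qquad\text{for all }t\in\mathbb R\cup\{+\infty\}.\tag{15}$$

It follows that $\sup_t(C(t)-\hat C(t))\le\max_{k\le N}(U_{(k)}-(k-1)/N)$. The right-hand side is the one-sided Kolmogorov–Smirnov statistic of a uniform sample. By Massart (1990), it exceeds $\epsilon$ with probability at most $e^{-2N\epsilon^2}$ whenever this number is at most $1/2$. This gives (5). □

*Relation to support constraints.* Proposition 1 also applies to a scenario program that has a unique solution on every subsample. Let the constraints with indices in a measurably chosen set $I$ determine the solution. Take $B_j$ to be the violation set for $j\notin I$ and empty for $j\in I$, and let $\Phi$ be minus the optimal value. The violation probability is then at most $U_{(|I|+1)}$. This recovers the upper bound of Calafiore (2026, Theorem 1) for such programs, so one principle accounts for both support constraints and least squares.

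## C. Proof of Theorem 2

Let $\xi$ be uniform and independent of $U_{(1)},\dots,U_{(N)}$. By the transfer theorem (Kallenberg, 2002, Theorem 6.10), there is a measurable map $w=(w_1,\dots,w_N)$ such that $w(U_{(1)},\dots,U_{(N)},\xi)$ has the same joint law with the order statistics as $(W_1,\dots,W_N)$. After setting $w=0$ on a null set, we may assume that the entries of $w$ are ordered and that $0\le w_k(t_1,\dots,t_N,\xi)\le t_k$ whenever $0<t_1<\dots<t_N<1$. In the strict case we may likewise assume $w_k<t_k$.

Let $X=(T,\xi)$ be uniform on $(0,1)^2$, and let $Y=\sqrt T$. A decision $\beta$ is a list of points $x_k=(t_k,\xi_k)\in(0,1)^2$ with $t_1<\dots<t_N$. For such a list, write $w_k$ for $w_k(t_1,\dots,t_N,\xi_1)$, and define a predictor and a penalty by

$$h_\beta(x):=\begin{cases}\sqrt{t_k}-\sqrt{w_k},&x=x_k,\\0,&x\notin\{x_1,\dots,x_N\},\end{cases}\qquad r(\beta):=\sum_{k=1}^N(t_k-w_k).$$

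The cost $(Y-h_\beta(X))^2$ equals $w_k$ if $X=x_k$, and it equals $T$ if $X$ is not in the list. The $T_j$ are almost surely distinct, and then

$$\sum_{j=1}^N(Y_j-h_\beta(X_j))^2+r(\beta)=\sum_{j=1}^NT_j+\sum_{k:\ x_k\notin\{X_1,\dots,X_N\}}(t_k-w_k).$$

The last sum is non-negative, and it vanishes when $\beta$ is the sample sorted by $T$. This decision is therefore a minimizer, and in the strict case it is the only one.

Its ordered empirical costs are $w_1,\dots,w_N$. The cost of a new observation is almost surely $T$, which is uniform, so $V_{(k)}=w_k$. The variable $\xi$ attached to the smallest $T_j$ is uniform and independent of all the $T_j$. Hence $(w_1,\dots,w_N)$ has the required law. □

## D. Proof of Theorem 3

*(a)* We have $V_{(i)}\le U_{(i)}$, $\mathbb E[U_{(i)}]=\tau_i$ and $\mathbb E[V_{(i)}]=\mathbb P\{\mathbf q<\mathbf q_{(i)}\}$. Relation (6) follows.

*(b)* Write $C=C(\mathbf c)$. We first show that

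$$\mathbb E[(C-U_{(i)})_+]\le\rho.\tag{16}$$

Since $V_{(i)}\le\min\{C,U_{(i)}\}$, we have $(C-U_{(i)})_+\le C-V_{(i)}$. The expectation of $C-V_{(i)}$ is the first term in (7).

For the second term, (15) gives $C\le U_{(i+\mathbf m+1)}$. Define

$$G:=\max_{0\le\ell\le N+1-i}\big[(N+1)(U_{(i+\ell)}-U_{(i)})-2\ell\big].$$

Then $(N+1)(C-U_{(i)})_+\le2(\mathbf m+1)+G$, whatever the dependence between $\mathbf m$ and the $U_j$. It suffices to prove that $\mathbb E[G]\le4/3$.

Let $E_k$ be the sum of the first $k$ terms of an i.i.d. sequence of standard exponential variables. The order statistics have the law of $(E_k/E_{N+1})_k$, and these ratios are independent of $E_{N+1}$, whose mean is $N+1$. In this representation, $(N+1)(U_{(i+\ell)}-U_{(i)})$ is the conditional expectation of $E_{i+\ell}-E_i$ given the ratios. Jensen's inequality yields

$$\mathbb E[G]\le\mathbb E\sup_{\ell\ge0}\,(E_\ell-2\ell).$$

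Since $4e^{-3/2}<1$, the sequence $\exp\{\frac34(E_\ell-2\ell)\}$ is a non-negative supermartingale that starts at $1$. By the maximal inequality, the supremum exceeds $x>0$ with probability at most $e^{-3x/4}$. Its mean is thus at most $4/3$, which proves (16).

By assumption $\mathbb E[C-U_{(i)}]\ge0$. Hence

$$\mathbb E[(U_{(i)}-C)_+]\le\mathbb E[(C-U_{(i)})_+]\le\rho.$$

This gives the first inequality in (8), and Markov's inequality gives (9). Finally, since $|C-U_{(i)}|\le1$,

$$\operatorname{Var}C\le\mathbb E[(C-\tau_i)^2]\le2\operatorname{Var}U_{(i)}+2\,\mathbb E|C-U_{(i)}|,$$

and $\operatorname{Var}U_{(i)}=\tau_i(1-\tau_i)/(N+2)$.

*(c)* Let $A:=N^{-1}\sum_\ell(U_{(\ell)}-V_{(\ell)})$. Then $A\ge0$ and $\mathbb E[A]=\omega$. Let $\Delta$ be the two-sided Kolmogorov–Smirnov statistic of the $U_j$. By Massart (1990), $\mathbb P\{\Delta>\epsilon\}\le2e^{-2N\epsilon^2}$ for all $\epsilon>0$, so that $\mathbb E[\Delta]\le\sqrt{\pi/(2N)}$. Relation (15) gives $C(t)-\hat C(t)\le\Delta$ for all $t$.

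For the other sign, fix $t$ with $\hat C(t)=k/N$, and suppose that $s:=k/N-C(t)>\Delta$. For $\ell\le k$ we have $V_{(\ell)}\le C(t)=k/N-s$ and $U_{(\ell)}\ge\ell/N-\Delta$. All the terms of $A$ are non-negative and $s\le k/N$, so

$$A\ge\frac1N\sum_{r=0}^{k-1}\Big(s-\Delta-\frac rN\Big)_+\ge\int_0^{k/N}(s-\Delta-x)_+\,dx=\frac{(s-\Delta)^2}{2}.$$

Hence $\sup_t|C(t)-\hat C(t)|\le\Delta+\sqrt{2A}$. Taking expectations and applying Jensen's inequality gives (10). □

## E. Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* If $\gamma<1/6$, then $\mathbf q_j\le\bar{\mathbf q}_j\le(1+6\gamma)\mathbf q_j$ for all $j$. Hence

$$\bar{\mathbf q}_{(i)}\le(1+6\gamma)\,\mathbf q_{(i)},\tag{17}$$

and $\sqrt{\bar{\mathbf q}_{(i)}}-\sqrt{\mathbf q_{(i)}}\le3\gamma\sqrt{\mathbf q_{(i)}}$. Given $D^N$, the variable $\sqrt{\mathbf q}$ has a density bounded by $f$. Therefore

$$\mathbb P\{\mathbf q_{(i)}\le\mathbf q\le\bar{\mathbf q}_{(i)}\}\le3f\,\mathbb E\Big[\min\{\gamma,\tfrac16\}\sqrt{\mathbf q_{(i)}}\Big]+\mathbb P\{\gamma\ge\tfrac16\}.$$

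The last probability is at most $36g^2$. For every fixed $\beta$,

$$(N+1-i)\,\mathbf q_{(i)}\le\sum_j\mathbf q_j\le\sum_j\|Y_j-X_j\beta\|^2,$$

so $\mathbb E[\mathbf q_{(i)}]\le\sigma^2/(1-\tau_i)$. The Cauchy–Schwarz inequality now gives (11).

Relation (12) is trivial if $N<4\kappa$, so let $N\ge4\kappa$. The matrices $M_j:=\Sigma^{-1/2}X_j^TX_j\Sigma^{-1/2}$ are independent and positive semi-definite, with mean $I$ and norm at most $\kappa$. By the matrix Chernoff inequality (Tropp, 2012), the smallest eigenvalue of $\sum_jM_j$ is at least $N/2$, except on an event of probability at most $de^{-N/(8\kappa)}$. Outside that event, every $\sum_{\ell\ne j}M_\ell$ has smallest eigenvalue at least $N/2-\kappa\ge N/4$, so $\gamma\le4\kappa/N$. Thus $g^2\le(4\kappa/N)^2+de^{-N/(8\kappa)}$, which implies (12).

Along the stated sequence, (12) gives $g=o(N^{-1/2})$, so the right-hand side of (11) is $o(N^{-1/2})$. By (8), $\mathbb E|C(\bar{\mathbf q}_{(i)})-U_{(i)}|=o(N^{-1/2})$. The cost has no atoms, so $C(\mathbf q_{(i)})=V_{(i)}$. By (6) and the mean coverage of $\bar{\mathbf q}_{(i)}$,

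$$\mathbb E|C(\mathbf q_{(i)})-U_{(i)}|=\tau_i-\mathbb P\{\mathbf q<\mathbf q_{(i)}\}\le\mathbb P\{\mathbf q_{(i)}\le\mathbf q\le\bar{\mathbf q}_{(i)}\}=o(N^{-1/2}).$$

Both limits now follow from the asymptotic normality of the uniform order statistic $U_{(i)}$. □

*Proof of Corollary 2.* By Hoeffding's inequality for the binomial law, each of the events $\{U_{(i)}<i/N-\epsilon\}$ and $\{U_{(i)}>i/N+\epsilon\}$ has probability at most $e^{-2N\epsilon^2}$. Apply (9) and (4) to each structure, and take a union bound. With the stated probability, every $s$ satisfies

$$C^s(\bar{\mathbf q}^s_{(i)})\ge i/N-\epsilon-\eta,\qquad V^s_{(i)}\le i/N+\epsilon.$$

The first inequality holds in particular for $\hat s$. The second shows that $C^s(t)\le i/N+\epsilon$ for all $t<\mathbf q^s_{(i)}$, so that $\mathbf q^s_{(i)}\le t^s$. If $\gamma^s<1/6$, the definition of $\hat s$ and (17) give

$$\bar{\mathbf q}^{\hat s}_{(i)}\le\bar{\mathbf q}^s_{(i)}\le(1+6\gamma^s)\,t^s.\qquad\square$$
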